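\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Newt}{Newt}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}

\title{On the Spectral Region of Two-Step Stochastic Matrices\\ on Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

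\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be a finite abelian group generated by two distinct elements $g$ and $h$. We determine the set of all eigenvalues of the stochastic matrices in which each state $\gamma\in\Gamma$ moves only to $\gamma+g$ or $\gamma+h$, with arbitrary state-dependent probabilities in $[0,1]$. On every ray from the origin this set is an explicit finite union of intervals. Their endpoints are $0$, $1$, or roots of trigonometric equations indexed by lattice triangles. The $4$-cycle and $n$-cycle matrices, whose regions were known, form the case $g=0$. As an application we determine the spectral region of products of $m$ $n$-cycle matrices, and show for $n\ge4$ that it is the whole Karpelevich region if and only if $m\ge n/2$. The proof uses the Harnack property of dimer spectral curves, a linear deformation of such curves, and explicit realizing matrices.
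\end{abstract}

\noindent\textbf{Keywords:} Stochastic matrices, eigenvalue region, Cayley digraphs, Harnack curves.

\noindent\textbf{AMS subject classifications:} 15A18, 15B51, 14P25

\section{Introduction}

The eigenvalues of a stochastic matrix give the decay rates and oscillation frequencies of the associated Markov chain. The set $\Theta_n$ of all eigenvalues that occur in order $n$ was found by Karpelevich~\cite{Kar}, after work of Dmitriev and Dynkin~\cite{DD}. When some transitions are forbidden the region may shrink, and it is known only for special patterns. Examples are the Leslie matrices~\cite{Kir}, the patterns of order three~\cite{RT}, and a family of chains with two random states~\cite{VG2}.

Another example is the directed cycle with self-loops. Vagenende, Verbeken, Algaba and Guerry~\cite{VVAG} determined its region in order four, proving a conjecture of Ran and Teng~\cite{RT}. Verbeken and Ginis~\cite{VG} then treated every order $n$.

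An $n$-cycle chain chooses in each state between the steps $0$ and $1$ of $\Z_n$. Here we allow any two distinct steps that generate a finite abelian group, and determine the spectral region exactly (Theorem~\ref{thm:main}). The class contains all circulant patterns with two generating steps. In particular it contains the patterns with two consecutive cyclic diagonals that arise in the study of $\partial\Theta_n$; see \cite{DD,KS}. It also contains the $n$-cycle chains whose probabilities vary periodically in time. For these, a period of length $m$ produces all of $\Theta_n$, $n\ge4$, exactly when $m\ge n/2$ (Corollary~\ref{cor:karp}).

The argument has three stages. We first place each nonzero eigenvalue on a real plane curve and attach to it a point of a lattice triangle, called its slope. We then show that, at a fixed slope, the extreme moduli come from curves of a very special form. Finally we realize these curves by matrices and fill in the intermediate moduli.

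\section{Background and context}

The main theorem of \cite{VVAG} gives the region of the $4$-cycle matrices as
\begin{equation}\label{eq:four}
[-1,1]\cup\{a+ib:\ 0\le a<1,\ a+|b|\le1,\ G(a,b)\ge0\},
\end{equation}
where $G(a,b)=(b^2+a^2+a)^2+2a^2-b^2$. For the $n$-cycle, the boundary alternates between segments realized by equal loops and arcs realized by a single loop~\cite{VG}. Both proofs start from the equation $\prod(\lambda-\alpha_j)=\prod(1-\alpha_j)$ and apply convexity to the arguments of its factors. For general steps the characteristic equation has no such product form.

The closest work in method is the proof of Karpelevich's theorem by Verbeken and Ginis~\cite{VGt}. They draw an extremal chain on a torus, group its cycles by winding numbers, and optimize over a larger class of polynomials with two prescribed zeros. Our necessity proof shares this outline. It uses a different class of polynomials, which records the prescribed pattern and gives inner as well as outer bounds. Equation \eqref{eq:radius} below generalizes the radial equation of Kirkland, Laffey and \v Smigoc~\cite{KLS} for $\partial\Theta_n$.

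Our class consists of the Harnack curves of Mikhalkin~\cite{Mik} and Mikhalkin and Rullg\aa rd~\cite{MR}. Their connection with determinants on a torus, and the relation between slopes and arguments, are due to Kenyon, Okounkov and Sheffield~\cite{KOS}. The idea of marking one real point on every oval, which underlies Lemma~\ref{lem:deform}, comes from the spectral data of Kenyon and Okounkov~\cite{KO}. The results that we take from this theory are stated in Section~\ref{sec:curve}.

\section{The two-step matrices and their spectral region}

\begin{definition}
Let $\Gamma$ be an abelian group of order $N$, generated by distinct elements $g,h$. For $\alpha\in[0,1]^\Gamma$, the \emph{two-step matrix} $A(\alpha)$ has entries
\[
A(\alpha)_{\gamma,\gamma+g}=\alpha_\gamma,\qquad
A(\alpha)_{\gamma,\gamma+h}=1-\alpha_\gamma\qquad(\gamma\in\Gamma),
\]
and zeros elsewhere. The \emph{spectral region} $\Omega$ is the union of the spectra of these matrices.
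\end{definition}

The step counts of closed walks lie in the lattice
\[
L=\{w\in\Z^2:\ w_1g+w_2h=0\},
\]
which has index $N$. For $u,v,w\in\R^2$ write
\[
|w|=w_1+w_2,\qquad \langle u,v\rangle=\frac{u_1v_2-u_2v_1}{N}.
\]
The form $\langle\cdot,\cdot\rangle$ is integral and unimodular on $L$. Put
\[
\Delta=\conv\{(0,0),(N,0),(0,N)\},\qquad
\V=(L\cap\Delta)\setminus\{0\},\qquad \Delta^*=\conv\V .
\]
Note that $(N,0),(0,N)\in\V$. We call the points of $\Delta$ \emph{slopes}.

\begin{definition}\label{def:I}
Let $\sigma\in\Delta\setminus L$. A pair of linearly independent vectors $u,v\in\V$ is \emph{admissible} for $\sigma$ if
\[
\sigma=su+tv,\qquad s,t\ge0,\quad s+t<1.
\]
Let $D$ be the absolute value of $\langle u,v\rangle$. The \emph{radius} $r_{u,v}(\sigma)$ is the solution $r\in(0,1]$ of
\begin{equation}\label{eq:radius}
r^{|u|/D}\sin\pi s+r^{|v|/D}\sin\pi t=\sin\pi(s+t).
\end{equation}
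Let $I(\sigma)$ be the smallest interval that contains the radii of all admissible pairs and, if $\sigma\in\Delta^*$, also contains $0$. At lattice points set $I(0)=\{1\}$ and $I(\sigma)=[0,1]$ for $\sigma\in\V$.
\end{definition}

The left side of \eqref{eq:radius} increases strictly from $0$, and at $r=1$ it is at least the right side, which is positive. So the radius exists, is unique, and depends continuously on $(s,t)$. It equals $1$ when $st=0$.

The slopes that belong to a direction $\theta\in\R$ form the set
\[
S(\theta)=\{\sigma\in\Delta:\ \pi\langle\sigma,w\rangle+\theta|w|\in2\pi\Z\ \text{ for all }w\in L\}.
\]
Equivalently, $\sigma\in\Delta$ lies in $S(\theta)$ if some character $\chi$ of $\Gamma$ satisfies
\begin{equation}\label{eq:char}
\chi(g)=e^{i(\theta-\pi\sigma_2/N)},\qquad \chi(h)=e^{i(\theta+\pi\sigma_1/N)}.
\end{equation}
Hence $S(\theta)$ has at most $N$ elements.

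\begin{theorem}[Main theorem]\label{thm:main}
Let $\Gamma$ be a finite abelian group generated by distinct elements $g,h$. Then $0\in\Omega$, and for $r>0$ and $\theta\in\R$,
\[
re^{i\theta}\in\Omega\iff r\in\bigcup_{\sigma\in S(\theta)\cup S(-\theta)}I(\sigma).
\]
Moreover, if $\sigma\in S(\theta)\cup S(-\theta)$ is not in $L$ and $u,v$ is admissible for $\sigma$, then $r_{u,v}(\sigma)e^{i\theta}$ is an eigenvalue of a matrix $A(\alpha)$ whose parameters take at most one value other than $0$ and $1$.
\end{theorem}

Since $S(0)=\Delta\cap2L$ and $S(\pi)\subset L$, the real eigenvalues can be read off at once.

\begin{corollary}[Real case]\label{cor:real}
The positive part of $\Omega$ is $(0,1]$ if $\V$ meets $2L$, and is $\{1\}$ otherwise. The negative part is $[-1,0)$ if $\V$ meets $S(\pi)$, is $\{-1\}$ if $S(\pi)=\{0\}$, and is empty otherwise.
\end{corollary}

\begin{remark}[Road map]
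Sections~\ref{sec:curve}--\ref{sec:fill} prove Theorem~\ref{thm:main}.
\begin{enumerate}
\item Section~\ref{sec:curve} replaces the characteristic polynomial by a polynomial in two variables.
\item Section~\ref{sec:crit} defines sets $J(\sigma)$ and $Z(\sigma)$ of moduli, which give a necessary and a sufficient condition respectively (Proposition~\ref{prop:crit}).
\item Section~\ref{sec:nec} proves $J(\sigma)\subset I(\sigma)$ (Proposition~\ref{prop:nec}).
\item Section~\ref{sec:end} realizes the radii (Proposition~\ref{prop:end}).
\item Section~\ref{sec:fill} proves $I(\sigma)\setminus\{0\}\subset Z(\sigma)$ (Proposition~\ref{prop:suff}).
\end{enumerate}
Applications follow in Section~\ref{sec:appl}.
\end{remark}

\section{The characteristic equation as a plane curve}\label{sec:curve}

For \emph{weights} $a,b\in[0,\infty)^\Gamma$, let $M_{a,b}(X,Y)$ have entries $a_\gamma X$ at $(\gamma,\gamma+g)$ and $b_\gamma Y$ at $(\gamma,\gamma+h)$. Define
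\[
P_{a,b}(X,Y)=\det\bigl(\Id-M_{a,b}(X,Y)\bigr),\qquad P_\alpha=P_{\alpha,1-\alpha}.
\]
A number $\lambda\ne0$ is an eigenvalue of $A(\alpha)$ exactly when $P_\alpha(1/\lambda,1/\lambda)=0$. We use the same notation for auxiliary groups $\Z^2/L'$, with the unit vectors $e_1,e_2$ as steps. If these steps coincide in the group, the two entries are added and the two edges are kept distinct.

Expanding the determinant gives
\begin{equation}\label{eq:cycles}
P_{a,b}=\sum_{\mathcal F}(-1)^{\#\mathcal F}\,\mathrm{wt}(\mathcal F)\,X^{w_1}Y^{w_2}.
\end{equation}
Here $\mathcal F$ runs over the families of vertex-disjoint directed cycles, $\mathrm{wt}(\mathcal F)$ is the product of the edge weights, and the \emph{class} $w$ of $\mathcal F$ counts its $g$-steps and $h$-steps. All exponents thus lie in $L\cap\Delta$. For positive weights the Newton polygon $\Newt P_{a,b}$ is $\Delta$.

We regard polynomials with exponents in $L$ as functions on $\T=\operatorname{Hom}(L,\C^*)$. A pair $(X,Y)\in(\C^*)^2$ represents the point $p$ with $p^w=X^{w_1}Y^{w_2}$, and $\Log p=(\log|X|,\log|Y|)$ is well defined. The point $p$ is \emph{real} if $p^w\in\R$ for all $w\in L$. A basis of $L$ identifies $\T$ with $(\C^*)^2$. The results quoted below, including those on areas, refer to such coordinates. For $\sigma,x\in\R^2$ and $r>0$ put
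\[
\zeta_\sigma=(e^{-i\pi\sigma_2/N},e^{i\pi\sigma_1/N})\in\T,\qquad
e^x=(e^{x_1},e^{x_2})\in\T,\qquad x_r=(-\log r,-\log r).
\]
Then $\zeta_\sigma^w=e^{i\pi\langle\sigma,w\rangle}$. So $\zeta_\sigma$ is real exactly when $\sigma\in L$, and is the identity exactly when $\sigma\in2L$. For $\sigma\in\Delta$,
\begin{equation}\label{eq:S}
\sigma\in S(\theta)\iff \zeta_\sigma=(e^{-i\theta},e^{-i\theta})\ \text{ in }\T .
\end{equation}

The \emph{amoeba} of $P\ne0$ is the image of its zero set under $\Log$. The \emph{Ronkin function} $R_P(x)$ is the mean of $\log|P|$ over the compact torus $\Log^{-1}(x)$. We use the following standard facts; see \cite{PR} for (R1) and (R3).
\begin{itemize}
\item[(R1)] $R_P$ is convex, and its subgradients lie in $\Newt P$. It is affine near $x$ exactly when $x$ is outside the amoeba, and then its gradient lies in $L$. If $w$ is a vertex of $\Newt P$ with coefficient $c_w$, then $R_P(x)\ge\log|c_w|+w\cdot x$.
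\item[(R2)] If $P_k\to P\ne0$ with exponents in a fixed finite set, then $R_{P_k}\to R_P$ pointwise~\cite{Boyd}, and so locally uniformly by convexity. In particular, if $x_k\to x$ and $\sigma_k\in\partial R_{P_k}(x_k)$, every limit point of $(\sigma_k)$ lies in $\partial R_P(x)$.
\item[(R3)] The amoeba of $1-X-Y$ consists of the $y$ for which $1,e^{y_1},e^{y_2}$ satisfy the triangle inequalities. Let $R_0$ be its Ronkin function. If the triangle is nondegenerate, then $\pi\nabla R_0(y)$ is the pair of angles opposite $e^{y_1}$ and $e^{y_2}$. Elsewhere $\nabla R_0(y)$ is $(0,0)$, $(1,0)$ or $(0,1)$.
\end{itemize}

\begin{definition}[\cite{Mik,MR}; see {\cite[Definitions 2.1 and 2.2]{Ol}}]\label{def:harnack}
Let $P$ be real, with a two-dimensional Newton polygon $Q$ that has $\iota$ interior lattice points. Let $C$ be the curve $P=0$ in the toric surface of $Q$. This surface has one boundary curve, or \emph{axis}, for each side of $Q$. We call $P$ \emph{Harnack} if the following hold.
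\begin{enumerate}
\item The only singularities of $C$ are isolated real nodes in $\T$, locally of the form $\xi^2+\eta^2=0$.
\item After each node is replaced by a small oval, the real locus consists of $\iota$ ovals that miss the axes and one further component $O$.
\item $O$ splits into consecutive arcs, one for each side of $Q$ in cyclic order. Each arc meets only its own axis. The number of intersections, counted with multiplicity, is the lattice length of the side.
\end{enumerate}
\end{definition}

The points of $C$ on the axis of a side $e$ are the zeros of the one-variable polynomial $P_e$ formed by the coefficients along $e$. A Harnack curve is irreducible. Indeed, $C$ is connected, and the irreducible component containing $O$ is real. This component therefore contains both branches of any node on it, and meets no other component. If there are $\delta$ nodes, the geometric genus is $\iota-\delta$. We need two deeper results.
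\begin{itemize}
\item[(H1)] (\cite[Theorem 1]{MR}, as stated in \cite[Proposition 2.4]{Ol}.) A real $P$ with two-dimensional Newton polygon $Q$ is Harnack if and only if its amoeba has area $\pi^2\operatorname{Area}Q$. In that case each fibre of $\Log$ contains at most two zeros of $P$.
\item[(H2)] (\cite[Theorem 5.1]{KOS}.) The characteristic polynomial of the dimer model on a doubly periodic bipartite planar graph with positive edge weights is Harnack. We use this only for the honeycomb lattice.
\end{itemize}
Join the row $y\in\Z^2$ to the columns $y$, $y+e_1$, $y+e_2$. The result is the honeycomb lattice, and $\Id-M_{a,b}(-X,-Y)$ is, up to diagonal scaling, its Kasteleyn matrix for the period lattice $L$. Changing the signs of the variables preserves Definition~\ref{def:harnack}. So (H2) says that $P_{a,b}$ is Harnack for positive weights.

The next lemma is also known (compare \cite[Proposition 3.4]{Ol}). We include a proof for sequences.

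\begin{lemma}\label{lem:closed}
If Harnack polynomials with exponents in $L\cap\Delta$ converge to $P$, and $\Newt P$ is two-dimensional, then $P$ is Harnack.
\end{lemma}

\begin{proof}
By \cite{PR}, the Monge--Amp\`ere measure of a Ronkin function is supported on the amoeba, is at least $\pi^{-2}$ times Lebesgue measure there, and has total mass equal to the area of the Newton polygon. The area condition in (H1) therefore holds exactly when this measure is at most $\pi^{-2}$ times Lebesgue measure on $\R^2$. This inequality passes to the limit by (R2) and the weak continuity of Monge--Amp\`ere measures.
\end{proof}

\begin{definition}
A real polynomial $P$ with exponents in $L\cap\Delta$ is \emph{normalized} if $P(0,0)=1$, $P(1,1)=0$, and $P$ has no zero in the open unit bidisc. Let $\HH$ be the closure of the set of normalized Harnack polynomials.
\end{definition}

If $P$ is normalized, the mean value property gives $R_P=0$ on the negative quadrant.

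\begin{lemma}\label{lem:H}
\leavevmode
\begin{enumerate}
\item $\HH$ is compact, its members are normalized, and it contains every $P_\alpha$.
\item If $M_{a,b}(1,1)$ has spectral radius $\rho>0$, then $P_{a,b}(X/\rho,Y/\rho)=P_\alpha(X,Y)$ for some $\alpha\in[0,1]^\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $P$ be normalized and let $X,Y$ have modulus one. The polynomial $z\mapsto P(zX,zY)$ has degree at most $N$, constant term $1$, and no zero in the open unit disc. So $P(X,Y)$ has modulus at most $2^N$, which bounds the coefficients. Limits are normalized by Hurwitz's theorem. Each $P_\alpha$ is normalized because $A(\alpha)$ is stochastic. It is Harnack when $\alpha\in(0,1)^\Gamma$, and such $\alpha$ are dense.

(2) For positive weights, take a Perron vector $f$ and put $\alpha_\gamma=a_\gamma f_{\gamma+g}/(\rho f_\gamma)$. The identity follows by diagonal similarity. The general case follows from continuity of the spectral radius and compactness of $[0,1]^\Gamma$.
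\end{proof}

\section{An eigenvalue criterion in terms of slopes}\label{sec:crit}

The following relation between arguments and slopes goes back to \cite{KOS}. We prove it because the signs matter here.

\begin{lemma}\label{lem:phase}
Let $P$ be Harnack, with curve $C$.
\begin{enumerate}
\item $R_P$ is continuously differentiable.
\item At every nonreal zero, $\Log|_C$ is a local diffeomorphism.
\item If $P$ is normalized, every zero $p\in\T$ equals $e^x\zeta_\sigma$ or $e^x\zeta_{-\sigma}$, where $x=\Log p$ and $\sigma=\nabla R_P(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates $(z_1,z_2)$ on $\T$ given by a positively oriented basis of $L$. If $\sigma$ has coordinates $(\sigma_1',\sigma_2')$ in this basis, then $\zeta_\sigma=(e^{-i\pi\sigma_2'},e^{i\pi\sigma_1'})$.

(1) Each fibre of $\Log$ contains finitely many zeros. By Jensen's formula and dominated convergence, the derivative of $R_P$ with respect to $\log|z_1|$ exists. It is the mean, over $\arg z_2$, of the winding number of $P$ along the $z_1$-circle. The same holds with the indices exchanged. A convex function that has partial derivatives everywhere is continuously differentiable.

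(2) A nonreal zero $p$ is a smooth point, and $\bar p\ne p$ has the same image under $\Log$. By (H1), $\Log|_C$ is injective near $p$. It is a harmonic map, so its Jacobian does not vanish by Lewy's theorem~\cite{Lewy}.

(3) First let $p$ be nonreal, with arguments $(\varphi_1,\varphi_2)$. By (2), the restriction of $P$ to the fibre has a nondegenerate zero at $p$, of index $\epsilon=\pm1$. Its only other zero is $\bar p$, of index $-\epsilon$. As $\arg z_2$ increases, the winding number along the $z_1$-circle jumps by $-\epsilon$ at $\varphi_2$ and by $\epsilon$ at $-\varphi_2$. The other winding number jumps by $\epsilon$ at $\varphi_1$ and by $-\epsilon$ at $-\varphi_1$. Taking means gives
\[
\sigma_1'\equiv\epsilon\varphi_2/\pi,\qquad \sigma_2'\equiv-\epsilon\varphi_1/\pi\pmod 1 .
\]
Thus $p=\kappa e^x\zeta_{\epsilon\sigma}$ with $\kappa\in\{\pm1\}^2$. The factor $\kappa$ is locally constant, and is the same at $p$ and $\bar p$. The nonreal locus of an irreducible real curve is connected modulo conjugation, so $\kappa$ is constant. Nonreal zeros are dense in $C$, so every zero has the form $\kappa e^x\zeta_{\pm\sigma}$. Finally $\nabla R_P(0)=0$, because $R_P$ vanishes on the negative quadrant. The zero $(1,1)$ then shows that $\kappa$ is the identity.
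\end{proof}

\begin{definition}
For $\sigma\in\Delta$ and $r\in(0,1]$ put
\[
\HH(\sigma,r)=\{P\in\HH:\ P(r^{-1}\zeta_\sigma)=0,\ \sigma\in\partial R_P(x_r)\},
\]
and define
\begin{align*}
J(\sigma)&=\{r\in(0,1]:\ \HH(\sigma,r)\ne\emptyset\},\\
Z(\sigma)&=\{r\in(0,1]:\ P_\alpha(r^{-1}\zeta_\sigma)=0\text{ for some }\alpha\in[0,1]^\Gamma\}.
\end{align*}
\end{definition}

By (R2) and Lemma~\ref{lem:H}, the set $\HH(\sigma,r)$ is compact and $J(\sigma)$ is closed in $(0,1]$. By compactness of $[0,1]^\Gamma$,
\begin{equation}\label{eq:Zclosed}
\{(\sigma,r):r\in Z(\sigma)\}\ \text{ is closed in }\Delta\times(0,1].
\end{equation}

\begin{proposition}[Criterion]\label{prop:crit}
Let $r>0$. If $re^{i\theta}\in\Omega$, then $r\in J(\sigma)$ for some $\sigma\in S(\theta)\cup S(-\theta)$. If $r\in Z(\sigma)$ for some such $\sigma$, then $re^{i\theta}\in\Omega$.
\end{proposition}

\begin{proof}
Let $re^{i\theta}$ be an eigenvalue of $A(\alpha)$. Choose $\alpha_k\in(0,1)^\Gamma$ tending to $\alpha$, and eigenvalues $r_ke^{i\theta_k}$ of $A(\alpha_k)$ with $r_k\to r$ and $\theta_k\to\theta$. By Lemma~\ref{lem:phase}, $(e^{-i\theta_k},e^{-i\theta_k})=\zeta_{\pm\sigma_k}$ in $\T$, where $\sigma_k=\nabla R_{P_{\alpha_k}}(x_{r_k})\in\Delta$. Along a subsequence the sign is constant and $\sigma_k\to\sigma$. Then $\sigma\in S(\pm\theta)$ by \eqref{eq:S}. Since $P_\alpha$ is real, it vanishes at both points $r^{-1}\zeta_{\pm\sigma}$, and (R2) gives $P_\alpha\in\HH(\sigma,r)$. The second assertion follows from \eqref{eq:S} and conjugation.
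\end{proof}

\section{Necessary conditions on the modulus}\label{sec:nec}

The central observation is that a linear space of perturbations preserves the Harnack property. An isolated node cannot disappear as long as the curve is made to pass through it.

\begin{lemma}[Linear deformation]\label{lem:deform}
Let $P$ be normalized and Harnack. Suppose that $Q=\Newt P$ has $\iota$ interior lattice points, and that the curve has $\delta$ nodes and $\nu$ distinct points on the axes. Let $W$ be the space of real polynomials $F$ with exponents in $L\cap Q$ such that
\begin{enumerate}
\item $F$ vanishes at every node;
\item for each side $e$, the polynomial $F_e$ vanishes to order at least $\mu-1$ at every zero of $P_e$ of multiplicity $\mu$;
\item $F(0,0)=F(1,1)=0$.
\end{enumerate}
Then $\dim W\ge\iota-\delta+\nu-2$, and $P+F$ is normalized and Harnack for all sufficiently small $F\in W$.
\end{lemma}

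\begin{proof}
If $Q$ has $B$ boundary lattice points, we impose $\delta+(B-\nu)+2$ real linear conditions on $\iota+B$ coefficients. This gives the dimension bound. Now let $F\in W$ be small, so that $\Newt(P+F)=Q$.

\medskip\noindent\emph{Step 1: $P+F$ is Harnack.}
Outside small neighbourhoods of the nodes, the curve stays smooth and its real locus moves by a small isotopy. Near a node, $P+F$ has exactly one critical point. This point is real, and the Hessian there is definite. The real zero set near the node is nonempty by (1). Hence either the critical point is again an isolated real node, or the curve is smooth there and has one small oval.

By (2), $P_e$ and $F_e$ have a common real factor whose cofactor in $P_e$ has only simple real zeros. So all zeros of $(P+F)_e$ are real and close to those of $P_e$. The corresponding points lie on the perturbed arc of $O$ that belongs to $e$. This verifies Definition~\ref{def:harnack}.

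\medskip\noindent\emph{Step 2: $z=1$ is a simple zero of $P(z,z)$.}
Let $H(\xi,\eta)$ be the lowest homogeneous part of $P(1+\xi,1+\eta)$. Rescaling and Hurwitz's theorem show that $H$ has no zero with $\operatorname{Re}\xi<0$ and $\operatorname{Re}\eta<0$. If $(1,1)$ were a node, $H$ would vanish on a line $\eta=c\xi$ with $c\notin\R$, and this line contains such points. So $H$ is linear, and $H(-1,-1)\ne0$.

\medskip\noindent\emph{Step 3: $P+F$ is normalized.}
Let $z_F$ be the largest number such that $P+F$ has no zero in the open bidisc with both radii $z_F$. Then $z_F\le1$ by (3), and $z_F\to1$ as $F\to0$. The maximum principle for $1/(P+F)$ shows that $P+F$ has a zero over $(\log z_F,\log z_F)$. This point is on the boundary of the amoeba, so the zero is real by Lemma~\ref{lem:phase}(2). It is therefore $\kappa\cdot(z_F,z_F)$ with $\kappa\in\operatorname{Hom}(L,\{\pm1\})$. By Lemma~\ref{lem:phase}(3), the identity is the only zero of $P$ over $0$. So $\kappa$ is the identity for small $F$. Now $z_F$ and $1$ are both zeros of $(P+F)(z,z)$ near $1$, and Step~2 gives $z_F=1$.
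\end{proof}

We next describe the curves for which this space can be small. Let $u,v\in\V$ with $D=\langle u,v\rangle>0$. The linear map
\[
Tw=(\langle w,v\rangle,\langle u,w\rangle)
\]
sends $u$ to $(D,0)$ and $v$ to $(0,D)$, and $TL$ has index $D$ in $\Z^2$. The polynomial of the group $\Z^2/TL$ with constant weights $\beta=(\beta_1,\beta_2)$ is
\begin{equation}\label{eq:uniform}
\prod_\chi\bigl(1-\chi(e_1)\beta_1X-\chi(e_2)\beta_2Y\bigr),
\end{equation}
where $\chi$ runs over its $D$ characters. Its exponents lie in $TL$. Let $U^\beta_{u,v}$ be obtained by applying $T^{-1}$ to the exponents, and write $U_{u,v}$ when $\beta=(1,1)$. The Newton polygon of $U_{u,v}$ is $\conv\{0,u,v\}$.

\begin{lemma}\label{lem:rigid}
In the setting of Lemma~\ref{lem:deform}, suppose that $\dim W\le1$. Then $P(p)=U_{u,v}(cp)$ for some $u,v\in\V$ and $c\in\T$.
\end{lemma}

\begin{proof}
We have $\iota-\delta+\nu\le3$, while $\delta\le\iota$ and every axis meets the curve. So the curve is rational, $Q=\conv\{0,u,v\}$ with $\langle u,v\rangle>0$, and each axis meets the curve in a single smooth point. Choose a coordinate $z$ on the normalization that takes the values $0,1,\infty$ at the points belonging to $[0,v]$, $[0,u]$, $[u,v]$.

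The intersection multiplicity with each axis is the lattice length of the side. Hence the monomial $p^w$ has order $\langle w,v\rangle$ at $0$ and order $\langle u,w\rangle$ at $1$. It has no other finite zero or pole. So for some $c\in\T$,
\[
(cp)^w=z^{\langle w,v\rangle}(1-z)^{\langle u,w\rangle}\qquad(w\in L)
\]
along the curve. The factor of the trivial character in \eqref{eq:uniform} shows that $U_{u,v}(cp)$ vanishes there. It is thus divisible by the irreducible Laurent polynomial $P$. The two have the same Newton polygon and constant term, so they are equal.
\end{proof}

\begin{lemma}\label{lem:radius}
Suppose that $P(p)=U_{u,v}(cp)$ is normalized, that $r\in(0,1]$, and that $\sigma=\nabla R_P(x_r)\notin L$. Then $u,v$ is admissible for $\sigma$, and $r=r_{u,v}(\sigma)$.
\end{lemma}

\begin{proof}
By \eqref{eq:uniform}, there are $\beta_1,\beta_2>0$ such that $R_P(x)=D\,R_0(y(x))$, where
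\[
y(x)=\bigl(\log\beta_1+u\cdot x/D,\ \log\beta_2+v\cdot x/D\bigr).
\]
The amoeba of $P$ is the preimage under $y$ of the amoeba in (R3). Coming from $-\infty$, the diagonal first meets it where $e^{y_1}+e^{y_2}=1$. As $P$ is normalized, this happens at $x=0$. Hence $\beta_1+\beta_2=1$.

We have $\sigma=su+tv$ with $(s,t)=\nabla R_0(y(x_r))$. Since $\sigma\notin L$, the triangle in (R3) is nondegenerate. So $s,t>0$ and $s+t<1$, and the law of sines gives
\begin{equation}\label{eq:beta}
\beta_1=r^{|u|/D}\frac{\sin\pi s}{\sin\pi(s+t)},\qquad
\beta_2=r^{|v|/D}\frac{\sin\pi t}{\sin\pi(s+t)}.
\end{equation}
Now $\beta_1+\beta_2=1$ is \eqref{eq:radius}.
\end{proof}

\begin{proposition}\label{prop:nec}
For every $\sigma\in\Delta$ we have $J(\sigma)\subset I(\sigma)$.
\end{proposition}

\begin{proof}
There is nothing to prove for $\sigma\in\V$. Suppose that $P\in\HH(0,r)$ with $r<1$. Then $x_r$ minimizes $R_P$, which is nonnegative by (R1) and vanishes on the negative quadrant. By convexity $R_P$ vanishes near $0$. This contradicts (R1), since $P(1,1)=0$. So we may assume that $\sigma\notin L$ and $J(\sigma)\neq\emptyset$.

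\medskip\noindent\emph{Step 1: if $r\in J(\sigma)$ is not an interior point of $J(\sigma)$ in $\R$, then $r\in I(\sigma)$.}
Choose $P\in\HH(\sigma,r)$ whose coefficient vector has the largest Euclidean norm.

Suppose first that $\Newt P$ is a segment $[0,du]$, with $u$ primitive in $L$. Then $\sigma=su$ with $0<s<d$ and $s\notin\Z$. The vector $du$ and a suitable vertex of $\Delta$ form an admissible pair of radius $1$, so $1\in I(\sigma)$. If $s>1$, then $\sigma\in\Delta^*$ and $I(\sigma)=[0,1]$. Let $s<1$, and write $P=\prod_k(1-p^u/z_k)$ with $z_1=1$. Jensen's formula gives
\[
R_P(x)=\sum_k\max(0,\,u\cdot x-\log|z_k|).
\]
If $r<1$, every subgradient at $x_r$ is $s'u$ with $s'\ge1$. Hence $r=1\in I(\sigma)$.

Suppose now that $\Newt P$ is two-dimensional, so that $P$ is Harnack by Lemma~\ref{lem:closed}. Let $W$ be as in Lemma~\ref{lem:deform}. For small $F\in W$ and $r'$ near $r$ we claim that
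\begin{equation}\label{eq:stay}
(P+F)(r'^{-1}\zeta_\sigma)=0\ \Longrightarrow\ r'\le1\ \text{ and }\ P+F\in\HH(\sigma,r').
\end{equation}
Indeed, $P+F$ is normalized and Harnack, so $r'\le1$. The vector $\nabla R_{P+F}(x_{r'})$ is near $\sigma$ by (R2). By Lemma~\ref{lem:phase}(3) it lies in the discrete set $\pm\sigma+2L$. So it equals $\sigma$, which proves \eqref{eq:stay}.

Consider the real linear map $W\to\C$ given by $F\mapsto F(r^{-1}\zeta_\sigma)$. If it were onto, the equation in \eqref{eq:stay} would have a small solution $F$ for every $r'$ near $r$, and $r$ would be an interior point. If its kernel contained some $F\ne0$, then both $P\pm\varepsilon F$ would lie in $\HH(\sigma,r)$ for small $\varepsilon$. One of them would have a larger norm than $P$. The map is therefore injective and not onto, so $\dim W\le1$. Lemmas~\ref{lem:rigid} and~\ref{lem:radius} give $r=r_{u,v}(\sigma)\in I(\sigma)$.

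\medskip\noindent\emph{Step 2: if $\inf J(\sigma)=0$, then $0\in I(\sigma)$.}
Take $P_k\in\HH(\sigma,r_k)$ with $r_k\to0$. Divide $P_k(X/r_k,Y/r_k)$ by the largest modulus of its coefficients. This modulus tends to infinity, because the nonconstant coefficients of $P_k$ sum to $-1$. A subsequence of the quotients thus converges to some $P_\infty\ne0$ without constant term. By (R2) and (R1), $\sigma\in\partial R_{P_\infty}(0)\subset\Newt P_\infty\subset\Delta^*$.

\medskip
Since $J(\sigma)$ is closed in $(0,1]$, the two steps place its supremum and its infimum in the interval $I(\sigma)$.
\end{proof}

\section{Realizing matrices for the endpoints}\label{sec:end}

\begin{lemma}[Contraction]\label{lem:contract}
Let $u,v\in\V$ with $\langle u,v\rangle>0$, and let $\beta_1,\beta_2\ge0$. Then $U^\beta_{u,v}=P_{a,b}$ for some weights with $(a_\gamma,b_\gamma)\in\{(\beta_1,\beta_2),(1,0),(0,1)\}$ for all $\gamma$.
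\end{lemma}

\begin{proof}
Exchanging the two coordinates, and at the same time $u$ and $v$, we may assume $|v|\le|u|$. Note that $u_1>0$.

\medskip\noindent\emph{Step 1: contraction along $u$.}
Put $f(y)=\langle u,y\rangle$ and $T_1y=(y_1,f(y))$. Then $L'=T_1L$ has index $u_1$ in $\Z^2$. Call $y\in\Z^2$ \emph{marked} if the fractional part of $f(y)$ is less than $u_1/N$, and give it the label $(y_1,\lfloor f(y)\rfloor)$. A step $e_2$ raises $f$ by $u_1/N\le1$, so each element of $\Z^2$ labels exactly one marked point. Translation by $w\in L$ preserves marking and adds $T_1w$ to the label.

Let $a',b'$ be any weights on $\Z^2/L'$. Give each marked point the weights of its label, and each unmarked point the weights $(0,1)$. This defines weights $a,b$ on $\Gamma=\Z^2/L$. From an unmarked point, a path of nonzero weight must take steps $e_2$ until it reaches a marked point.

Start at the marked point with label $(i,j)$. After a step $e_2$, the first marked point reached has label $(i,j+1)$. After a step $e_1$, the value of $f$ lies in
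\[
\Bigl[j-\frac{u_2}{N},\ j+\frac{u_1-u_2}{N}\Bigr)\subset\Bigl[j-1+\frac{u_1}{N},\ j+\frac{u_1}{N}\Bigr),
\]
because $|u|\le N$. So the first marked point reached has label $(i+1,j)$.

Every cycle of nonzero weight contains a marked vertex. Two forced paths that share a vertex of $\Gamma$ end at the same marked vertex. Suppressing the unmarked vertices is therefore a bijection between the families of disjoint cycles of nonzero weight in $\Gamma$ and in $\Z^2/L'$. It preserves the weight and the number of cycles, and changes the class $w$ to $T_1w$. By \eqref{eq:cycles}, $P_{a,b}$ is obtained from $P_{a',b'}$ by applying $T_1^{-1}$ to the exponents.

\medskip\noindent\emph{Step 2: contraction along $v$.}
We have $T_1u=(u_1,0)$ and $T_1v=(v_1,D)$. From $u_1v=v_1u+D\cdot(0,N)$ we get
\[
u_1|u|\ge u_1|v|=v_1|u|+DN\ge(v_1+D)|u| .
\]
Thus $v_1+D\le u_1$, so $T_1v$ lies in the triangle belonging to $L'$. Apply Step~1, with the coordinates exchanged, to $L'$ and $T_1v$. The composite of the two linear maps sends $u$ to $(D,0)$ and $v$ to $(0,D)$, so it is $T$. Constant weights $\beta$ on $\Z^2/TL$ now give the result.
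\end{proof}

\begin{proposition}\label{prop:end}
Let $u,v$ be admissible for $\sigma\in\Delta\setminus L$, and put $r=r_{u,v}(\sigma)$. Then $P_\alpha(r^{-1}\zeta_\sigma)=0$ for some $\alpha$ that takes at most one value other than $0$ and $1$.
\end{proposition}

\begin{proof}
Order the pair so that $\langle u,v\rangle>0$, and define $\beta$ by \eqref{eq:beta}. Then $\beta_1+\beta_2=1$. By Lemma~\ref{lem:contract}, $U^\beta_{u,v}=P_\alpha$ with all $\alpha_\gamma\in\{0,\beta_1,1\}$. Its value at $r^{-1}\zeta_\sigma$ is the value of \eqref{eq:uniform} at
\[
X=r^{-|u|/D}e^{-i\pi t},\qquad Y=r^{-|v|/D}e^{i\pi s}.
\]
The factor of the trivial character vanishes, since $e^{-i\pi t}\sin\pi s+e^{i\pi s}\sin\pi t=\sin\pi(s+t)$.
\end{proof}

\section{Every intermediate modulus is realized}\label{sec:fill}

Call $\sigma\in\Delta$ \emph{generic} if it lies on no line through two points of $L\cap\Delta$.

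\begin{lemma}\label{lem:generic}
If $\sigma$ is generic, then $I(\sigma)\setminus\{0\}\subset Z(\sigma)$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the set of weights $(a,b)$ for which $\sigma$ is interior to $\Newt P_{a,b}$. It contains all positive weights and lies in their closure, so it is connected.

\medskip\noindent\emph{Step 1: a continuous map $\mathcal W\to Z(\sigma)$.}
Let $(a,b)\in\mathcal W$ and $P=P_{a,b}$. By Lemma~\ref{lem:closed}, $P$ is Harnack. By Lemma~\ref{lem:H}(2), it is normalized up to a positive rescaling of the variables. So all of Lemma~\ref{lem:phase} applies to it.

By (R1), the function $R_P(x)-\sigma\cdot x$ tends to $+\infty$ at infinity. Any minimizer $x$ lies in the amoeba, because $\sigma\notin L$. Hence $e^x\zeta_\sigma$ is a nonreal zero of $P$. The minimizer is unique. Otherwise a segment of minimizers would give an arc of zeros with constant arguments. In logarithmic coordinates the complex tangent line would contain a nonzero real vector, and so also a purely imaginary one. This contradicts Lemma~\ref{lem:phase}(2). By uniqueness and (R2), $x$ depends continuously on $(a,b)$.

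Let $1/r(a,b)$ be the spectral radius of $M_{a,b}(e^{x_1},e^{x_2})$. It is positive because some cycle has nonzero weight, and it is continuous. With $r=r(a,b)$, Lemma~\ref{lem:H}(2) gives $P(re^{x_1}X,re^{x_2}Y)=P_\alpha(X,Y)$ for some $\alpha$. Then
\[
P_\alpha(r^{-1}\zeta_\sigma)=0,\qquad \nabla R_{P_\alpha}(x_r)=\sigma .
\]
In particular $r\le1$. The values $r(a,b)$ therefore form an interval contained in $Z(\sigma)$.

\medskip\noindent\emph{Step 2: this interval contains all radii.}
If $u,v$ is admissible, then $\sigma$ is interior to $\conv\{0,u,v\}$. So the weights that Lemma~\ref{lem:contract} provides for $U_{u,v}$ lie in $\mathcal W$. For them $r(a,b)=r_{u,v}(\sigma)$, by Lemma~\ref{lem:radius} applied to $P_\alpha$.

\medskip\noindent\emph{Step 3: if $\sigma\in\Delta^*$, this interval has infimum $0$.}
Each $w\in\V$ is a vertex of the Newton polygon of some $U_{u,v}$. By Lemma~\ref{lem:contract}, it is the class of a family of disjoint cycles. After a translation in $\Gamma$, this family passes through the state $0$. Split \eqref{eq:cycles} as $P'+P''$, where $P''$ collects the families through that state. Different families give different monomials in the weights. We can thus fix positive weights for which $\Newt P''=\Delta^*$.

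Now multiply $a_0$ and $b_0$ by $\tau$ and let $\tau\to\infty$. The polynomial becomes $P'+\tau P''$, and $\tau^{-1}(P'+\tau P'')\to P''$. Being generic, $\sigma$ is interior to $\Delta^*$. So on some large circle $R_{P''}(x)-\sigma\cdot x$ exceeds its value at the origin. By (R2) and convexity, the minimizers of Step~1 stay inside this circle for large $\tau$. The weight in $M_{a,b}(e^{x_1},e^{x_2})$ of a fixed cycle through the state $0$ then tends to infinity. So does the spectral radius, and $r(a,b)\to0$.
\end{proof}

\begin{proposition}\label{prop:suff}
For every $\sigma\in\Delta$ we have $I(\sigma)\setminus\{0\}\subset Z(\sigma)$.
\end{proposition}

\begin{proof}
Let $\sigma\notin L$. If $|\sigma|=N$, no pair is admissible and $I(\sigma)=\{0\}$. If $|\sigma|<N$, the pair $(N,0),(0,N)$ is admissible for $\sigma$ and for all nearby slopes. Let $r_0$ be its radius at $\sigma$. Given any admissible pair $u,v$, approach $\sigma$ by generic points of $\conv\{0,u,v\}$. By Lemma~\ref{lem:generic} and \eqref{eq:Zclosed}, $Z(\sigma)$ contains the closed interval between $r_0$ and $r_{u,v}(\sigma)$. If $\sigma\in\Delta^*$, then $\Delta^*$ is two-dimensional, and approaching $\sigma$ by generic points of $\Delta^*$ gives $(0,r_0]\subset Z(\sigma)$. These intervals cover $I(\sigma)\setminus\{0\}$.

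For $\sigma=0$ use $P_\alpha(1,1)=0$. Finally let $\sigma=u\in\V$, and choose $v\in\V$ independent of $u$. Given $r\in(0,1)$, define $c>0$ by
\[
(1+c)\,r^{|u|/D}+r^{|v|/D}=c .
\]
Put $\sigma_\varepsilon=(1-(1+c)\varepsilon)u+\varepsilon v$. Dividing \eqref{eq:radius} by $\pi\varepsilon$ shows that $r_{u,v}(\sigma_\varepsilon)\to r$ as $\varepsilon\downarrow0$. Proposition~\ref{prop:end} and \eqref{eq:Zclosed} give $r\in Z(u)$. By closedness, $1\in Z(u)$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\alpha_0=1$ and $\alpha_{g-h}=0$, two rows of $A(\alpha)$ coincide, so $0\in\Omega$. The equivalence follows from Propositions~\ref{prop:crit}, \ref{prop:nec} and~\ref{prop:suff}. The last assertion follows from Proposition~\ref{prop:end} and \eqref{eq:S}.
\end{proof}

\section{Cycles, their products, and a pattern without loops}\label{sec:appl}

We first show how the theorem contains the earlier results.

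\begin{example}[The $n$-cycle]
Let $\Gamma=\Z_n$, $g=0$, $h=1$ and $0<\theta<\pi$. Then $\V=\{(1,0),\dots,(n,0),(0,n)\}$ and $S(-\theta)=\emptyset$. The slopes in $S(\theta)$ are $(B/\pi,n\theta/\pi)$, where $B=2\pi k-n\theta\ge0$ and $k\le n/2$ is an integer. The value $k=n/2$ contributes only $0$. The pair $(j,0),(0,n)$ is admissible when $\theta+B/j<\pi$, and its radius $r_j$ solves
\[
r\sin(B/j)+r^{n/j}\sin\theta=\sin(\theta+B/j).
\]
This says $n\log r=j\,\Phi(B/j)$, where $\Phi(y)=\log\bigl(\cos y+\frac{\cos\theta-r}{\sin\theta}\sin y\bigr)$. As $\Phi$ is concave and $\Phi(0)=0$, the right side is nondecreasing in $j$, and hence so is $r_j$. For $k<n/2$ the interval is therefore $[r_1,r_n]$ if $\theta+B<\pi$, and $[0,r_n]$ otherwise. The endpoints trace the one-loop arcs and the equal-loop segments of \cite{VG}. The papers \cite{VVAG,VG} require $\alpha_\gamma<1$. This does not affect the nonreal eigenvalues, since a matrix with some $\alpha_\gamma=1$ is triangular after reordering.

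For $n=4$ only $k=1$ occurs, so $\theta\le\pi/2$. Write $re^{i\theta}=a+ib$. The bound $r\le r_4$ is $a+b\le1$. For $\theta>\pi/3$, the bound $r\ge r_1$ is $G(a,b)\ge0$, because
\[
r^2\,\frac{r^4\sin\theta-r\sin4\theta+\sin3\theta}{\sin\theta}=\bigl((a-1)^2+b^2\bigr)G(a,b).
\]
For $\theta\le\pi/3$ we have $G\ge3a^2-b^2\ge0$ automatically. With Corollary~\ref{cor:real} we obtain \eqref{eq:four}.
\end{example}

For $n\ge2$ and $m\ge1$, let $\Omega_{n,m}$ be the set of eigenvalues of products of $m$ $n$-cycle matrices with parameters in $[0,1]$. Put
\[
\Delta_{n,m}=\{(q,p)\in\R^2:\ 0\le q\le n,\ 0\le p\le mq/n\}.
\]
Define $I_{n,m}(\sigma)$ by Definition~\ref{def:I}, using the lattice $\Z^2$, the triangle $\Delta_{n,m}$, the length $|(q,p)|=q$, and the ordinary determinant as the form.

\begin{corollary}[Products of cycle matrices]\label{cor:prod}
Let $n\ge2$, $m\ge1$ and $r>0$. Then $0\in\Omega_{n,m}$, and $re^{i\theta}\in\Omega_{n,m}$ if and only if $r\in I_{n,m}(\sigma)$ for some $\sigma=(2k,\psi/\pi)\in\Delta_{n,m}$ with $k\in\Z$ and $\psi\equiv\pm\theta\pmod{2\pi}$.
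\end{corollary}

\begin{proof}
Take $\Gamma=\Z_n\times\Z_m$, $g=(0,1)$ and $h=(1,1)$. Then $A(\alpha)$ is block cyclic, with $m$ arbitrary $n$-cycle matrices as its blocks. Hence $\Omega_{n,m}=\{\lambda^m:\lambda\in\Omega\}$. The map $w\mapsto(|w|/m,w_2/n)$ sends $L$ to $\Z^2$, $\Delta$ to $\Delta_{n,m}$, and the form to the determinant. It divides lengths by $m$, so it replaces each radius by its $m$th power. It sends $S(\varphi)$ to the set of points $(2k,\psi/\pi)\in\Delta_{n,m}$ with $\psi\equiv m\varphi\pmod{2\pi}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

We recall Karpelevich's theorem in the form of \cite[Theorem 1.2]{KLS}; see also \cite[Theorem 1.1]{VGt}. For $n\ge4$, the set $\Theta_n$ consists of the points $re^{i\theta}$ with $0\le r\le K_n(\theta)$. If $\theta/2\pi$ is a fraction with denominator at most $n$, then $K_n(\theta)=1$. Otherwise let $p/q$ and $p'/q'$, with $q<q'$, be its two neighbours among the reduced fractions of this kind. Put
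\[
d=\lfloor n/q\rfloor,\qquad \pi s=|2\pi p'-q'\theta|/d,\qquad \pi t=|q\theta-2\pi p| .
\]
Then $s+t<1$, and $K_n(\theta)$ is the positive solution of $r^q\sin\pi s+r^{q'/d}\sin\pi t=\sin\pi(s+t)$. In the coordinates of Corollary~\ref{cor:prod}, this reads
\begin{equation}\label{eq:K}
K_n(\theta)=r_{u,v}(2,\theta/\pi),\qquad u=d\cdot(q,p),\quad v=(q',p').
\end{equation}

\begin{corollary}\label{cor:karp}
For $n\ge4$ we have $\Omega_{n,m}=\Theta_n$ if and only if $m\ge n/2$.
\end{corollary}

\begin{proof}
Always $\Omega_{n,m}\subset\Theta_n$. Let $m\ge n/2$ and $0\le\theta\le\pi$, and put $\sigma=(2,\theta/\pi)$. This slope lies between the lattice points $(2,0)$ and $(2,1)$ of $\Delta_{n,m}$, so $0\in I_{n,m}(\sigma)$. Suppose that $\theta/2\pi=p/q$ in lowest terms, with $q\le n$. Then $\sigma$ is a nonzero lattice point if $q\le2$, and lies strictly between $0$ and $(q,p)$ if $q\geq3$. In both cases $1\in I_{n,m}(\sigma)$. For other $\theta$, both neighbouring fractions lie in $[0,1/2]$, so the vectors in \eqref{eq:K} lie in $\Delta_{n,m}$. Thus $[0,K_n(\theta)]\subset I_{n,m}(\sigma)$ in every case, and $\Omega_{n,m}=\Theta_n$.

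For the converse we compare the two regions near $-1$. Let a fixed pair $u,v$ be admissible for $\sigma_\varepsilon=\sigma_0\pm(0,\varepsilon/\pi)$ along a sequence $\varepsilon\downarrow0$, where $\sigma_0\ne0$. Suppose that its radius $r$ tends to $1$. Rewrite \eqref{eq:radius} as
\[
(1-r^{|u|/D})\sin\pi s+(1-r^{|v|/D})\sin\pi t=4\sin\frac{\pi s}2\,\sin\frac{\pi t}2\,\sin\frac{\pi(s+t)}2 .
\]
After exchanging $u$ and $v$ if necessary, we get $t\to0$ and $s\to s_0\in(0,1]$. Then $\sigma_0=s_0u$ and $\pi t=|u|\varepsilon/D$. Dividing by $\varepsilon$ gives
\begin{equation}\label{eq:limit}
\frac{1-r}{\varepsilon}\longrightarrow\tan\frac{\pi s_0}2\in(0,\infty].
\end{equation}
In \eqref{eq:K} with $\theta=\pi-\varepsilon$, we have $u=d\cdot(2,1)$ with $d=\lfloor n/2\rfloor\ge2$, and $(s,t)\to(1/d,0)$. So $K_n(\pi-\varepsilon)\to1$, and the limit \eqref{eq:limit} for this radius is $\tan(\pi/2d)$.

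Now suppose that $\Omega_{n,m}=\Theta_n$. Then $K_n(\pi-\varepsilon)$ is the upper endpoint of one of the intervals in Corollary~\ref{cor:prod}. There are finitely many choices. Along a sequence it is therefore the radius of a fixed pair $u,v$ at $\sigma_0\pm(0,\varepsilon/\pi)$, where $\sigma_0=(2k,l)\in\Delta_{n,m}$ and $l$ is odd. By \eqref{eq:limit}, $s_0=1/d$. Hence $0<2k=|u|/d\le n/d<4$, so $k=1$. This gives $1\le l\le2m/n$.
\end{proof}

\begin{example}[Order four without loops]
For $\Gamma=\Z_4$, $g=1$ and $h=2$,
\[
\Omega=[-1,1]\cup\{\lambda\in\Theta_4:\ |\lambda-1|\ge\sqrt2\}.
\]
Here $\V=\{(4,0),(2,1),(0,2),(0,4)\}$, and Corollary~\ref{cor:real} gives the real part. Let $0<\theta<\pi$. By \eqref{eq:char}, the only slope that contributes a positive modulus is $\sigma=\frac4\pi(\pi-\theta,\theta-\frac\pi2)$, for $\theta\ge\pi/2$. It is not in $\Delta^*$. Equation \eqref{eq:radius} gives the following curves.
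\begin{center}
\begin{tabular}{lll}
pair & range & curve\\ \hline
$(4,0),(0,2)$ & $\pi/2\le\theta<\pi$ & the circle $|\lambda-1|=\sqrt2$\\
$(4,0),(0,4)$ & $\pi/2\le\theta<\pi$ & the segment from $i$ to $-1$\\
$(2,1),(0,2)$ & $2\pi/3\le\theta<\pi$ & the line $\operatorname{Re}\lambda=-1/2$\\
$(4,0),(2,1)$ & $\pi/2\le\theta\le2\pi/3$ & $r=K_4(\theta)$\\
$(2,1),(0,4)$ & $2\pi/3\le\theta<\pi$ & $r=K_4(\theta)$
\end{tabular}
\end{center}
The largest radius is $K_4(\theta)$, since $\Omega\subset\Theta_4$. The segment and the line miss the open disc bounded by the circle, so the circle gives the smallest radius.
\end{example}

\section{Conclusions and open questions}

Theorem~\ref{thm:main} determines the spectral region for every pair of distinct generating steps in a finite abelian group. The two boundary curves of the $4$-cycle, the segments and arcs of the $n$-cycle, and the Karpelevich arcs are all instances of the single equation \eqref{eq:radius}. Karpelevich's theorem is not used in the proof of Theorem~\ref{thm:main}. It enters only in Corollary~\ref{cor:karp} and the last example.

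We leave two questions open. The endpoints of $I(\sigma)$ are given as the minimum and maximum of a finite list, and it would be useful to have an arithmetic rule that selects the extremal triangles, as Farey neighbours do for $\Theta_n$. One may also ask for the region with three or more steps. The graph of rows and columns then need not embed in a torus, so (H2) is not available in general.

\section*{Declaration on the use of generative AI}
This manuscript, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

\begin{thebibliography}{99}
\bibitem{Boyd} D.~W. Boyd, Uniform approximation to Mahler's measure in several variables, \emph{Canad. Math. Bull.} 41 (1998), 125--128.
\bibitem{DD} N.~Dmitriev and E.~Dynkin, On characteristic roots of stochastic matrices, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10 (1946), 167--184.
\bibitem{Kar} F.~I. Karpelevich, On the characteristic roots of matrices with nonnegative elements, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 15 (1951), 361--383.
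\bibitem{KO} R.~Kenyon and A.~Okounkov, Planar dimers and Harnack curves, \emph{Duke Math. J.} 131 (2006), 499--524.
\bibitem{KOS} R.~Kenyon, A.~Okounkov and S.~Sheffield, Dimers and amoebae, \emph{Ann. of Math.} 163 (2006), 1019--1056.
\bibitem{Kir} S.~Kirkland, An eigenvalue region for Leslie matrices, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 507--529.
\bibitem{KLS} S.~Kirkland, T.~Laffey and H.~\v Smigoc, The Karpelevi\v c region revisited, \emph{J. Math. Anal. Appl.} 490 (2020), 124332.
\bibitem{KS} S.~Kirkland and H.~\v Smigoc, Stochastic matrices realising the boundary of the Karpelevi\v c region, \emph{Linear Algebra Appl.} 635 (2022), 116--138.
\bibitem{Lewy} H.~Lewy, On the non-vanishing of the Jacobian in certain one-to-one mappings, \emph{Bull. Amer. Math. Soc.} 42 (1936), 689--692.
\bibitem{Mik} G.~Mikhalkin, Real algebraic curves, the moment map and amoebas, \emph{Ann. of Math.} 151 (2000), 309--326.
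\bibitem{MR} G.~Mikhalkin and H.~Rullg\aa rd, Amoebas of maximal area, \emph{Internat. Math. Res. Notices} 2001, no.~9, 441--451.
\bibitem{Ol} J.~A. Olarte, The moduli space of Harnack curves in toric surfaces, arXiv:1706.02399 (numbering as in the text dated July 26, 2018).
\bibitem{PR} M.~Passare and H.~Rullg\aa rd, Amoebas, Monge--Amp\`ere measures, and triangulations of the Newton polytope, \emph{Duke Math. J.} 121 (2004), 481--507.
\bibitem{RT} A.~C.~M. Ran and Z.~E. Teng, The nonnegative inverse eigenvalue problem with prescribed zero patterns in dimension three, \emph{Electron. J. Linear Algebra} 40 (2024).
\bibitem{VVAG} B.~Vagenende, B.~Verbeken, A.~Algaba and M.-A. Guerry, On the spectral region of $4$-cycle stochastic matrices, arXiv:2605.06743.
\bibitem{VG} B.~Verbeken and V.~Ginis, On the spectral region of $n$-cycle stochastic matrices, arXiv:2606.10143.
\bibitem{VG2} B.~Verbeken and V.~Ginis, The eigenvalue region of a family of Markov chains with randomness confined to two states, arXiv:2609.31768.
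\bibitem{VGt} B.~Verbeken and V.~Ginis, A proof of the Karpelevi\v c theorem by cycles on a torus, arXiv:2612.43093.
\end{thebibliography}

\end{document}
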